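# Group, Shuffle and Sum: A Short Proof of the Density Theorem for $\mathcal{GS}$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-and-Shuffle ($\mathcal{GS}$) matrices are alternating products of block-diagonal and permutation matrices, used in orthogonal fine-tuning. For factors with $r$ blocks of size $b\times b$, $b\ge2$, Gorbunov et al. showed that perfect shuffles give a dense product with $1+\lceil\log_b r\rceil$ block-diagonal factors, and that fewer factors always leave zero blocks. We prove this theorem without graphs, paths or digit expansions. Density follows from one identity for partial sums of unit vectors, and optimality from a count of nonzero blocks. At the same depth, we deduce that almost every choice of Cayley parameters gives a dense orthogonal product. The proof also extends to rectangular blocks whose sizes vary between factors.

## 1. Introduction

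A block-diagonal matrix is cheap to store and apply, but it only mixes coordinates within groups. Gorbunov et al. [2024] determined how many such matrices, separated by permutations, are needed to obtain a *dense* matrix, that is, one with no zero entries.

The earlier proofs known to us translate this into a question about paths in a network. We work with the matrix itself. If $B$ has all-ones blocks of size $b$ and $P$ is the perfect shuffle, then

$$BP\,s_n=s_{bn},$$

where $s_n$ is the sum of the first $n$ unit vectors, repeated cyclically. All powers of $BP$ can be read off from this identity.

Our contributions:

- A short, self-contained proof of both parts of the density theorem, for all $b\ge2$ and $r\ge1$. The optimality part produces $b\times b$ zero blocks, up to the two outer permutations.
- A proof that, at the same depth, the product is dense for almost all independently chosen Cayley parameters of the blocks.
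- An exact criterion for when some choice of permutations allows a dense product, for arbitrary compatible rectangular block sizes.

## 2. Dense Products and Shuffle Networks

Orthogonal fine-tuning multiplies a frozen weight matrix by a learned orthogonal matrix. This matrix is block-diagonal in OFT [Qiu et al., 2023] and a butterfly product in BOFT [Liu et al., 2024]. The $\mathcal{GS}$ class includes both, as well as Monarch matrices [Dao et al., 2022]. Three earlier arguments are closest to ours.

- **Transmission graphs.** Gorbunov et al. [2024, Appendix D], following Liu et al. [2024], represent a product of $m$ factors by a layered graph. They argue that every input reaches every output, and obtain optimality by counting the $b^m$ paths that leave a node.

  *Cost:* entries must be related to paths, and one must check that the paths do not merge too early.

- **Digit shifting.** When the dimension is a power of $b$, the shuffle rotates the digits of an index and a block rewrites one digit. This is the routing principle of the omega network [Lawrie, 1975]. Franchino and Prawda [2026, Lemma 1] use it for the present matrix pattern when the dimension and block size are powers of two.

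  *Cost:* the sizes are restricted.

- **Generalized de Bruijn digraphs.** The nonzero pattern of $BP$ is the digraph with arcs $j\to bj+c \pmod{br}$, $0\le c<b$, of Reddy et al. [1980] and Imase and Itoh [1981]; see also Du and Hwang [1988]. The standard diameter argument shows that a walk with choices $c_1,\dots,c_m$ ends at $b^mj+\sum_t c_tb^{m-t}$ modulo $br$. It then selects the $c_t$ by a base-$b$ expansion. This is the simplest earlier argument we know that covers all sizes.

  *Cost:* it needs the correspondence between entries and walks, the endpoint formula and the digit expansion.

Our identity is a linear form of a familiar property of these digraphs: consecutive vertices have consecutive out-neighbours. Our optimality argument is the usual fan-out count, applied to blocks instead of entries. We claim neither fact as new.

## 3. $\mathcal{GS}$-matrices

### 3.1 Definitions

**Definition 1** [Gorbunov et al., 2024]. The class $\mathcal{GS}(P_{m+1},\dots,P_1)$, $m\ge1$, consists of the products

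$$A=P_{m+1}B_mP_m\cdots B_1P_1 .$$

Here the $P_i$ are fixed permutation matrices, and $B_i$ ranges over real block-diagonal matrices with $k_i$ blocks of size $b_i^1\times b_i^2$. The sizes satisfy $k_ib_i^1=k_{i+1}b_{i+1}^2$.

We number coordinates from zero and write $e_j$ for the unit vectors.

**Definition 2** [Dao et al., 2022]. For $k$ dividing $d$, the *perfect shuffle* $P_{(k,d)}$ sends $e_j$ to $e_{\sigma(j)}$, where

$$\sigma(j)=(j\bmod k)\,\frac dk+\Big\lfloor \frac jk\Big\rfloor,\qquad 0\le j<d.$$

Split the coordinates into $k$ consecutive groups of size $d/k$. We use only one property of the shuffle: it moves coordinate $j$ into group $j\bmod k$.

In $\mathbb R^d$, repeat the unit vectors periodically and form their partial sums:

$$e_{j+d}=e_j,\qquad s_0=0,\qquad s_n=e_0+\dots+e_{n-1}\quad(n\ge1).$$

Since $k$ divides $d$, the property above holds for every index $j\ge0$.

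### 3.2 The density theorem

How many factors does a dense product need? The answer is Theorem 1 of the poster of Gorbunov et al. [2024], which is Theorem 2 of their arXiv version.

**Theorem 1.** *Let $b\ge2$, $r\ge1$, $d=br$ and $P=P_{(r,d)}$. Suppose that every $B_i$ has $r$ blocks of size $b\times b$.*

*(a) If $m\ge1+\lceil\log_b r\rceil$, then for all permutation matrices $P_L,P_R$, the class $\mathcal{GS}(P_L,P,\dots,P,P_R)$ with $m$ block-diagonal factors contains a dense matrix.*

*(b) If $1\le m<1+\lceil\log_b r\rceil$, then for all permutation matrices $P_1,\dots,P_{m+1}$, every $A\in\mathcal{GS}(P_{m+1},\dots,P_1)$ has a $b\times b$ zero submatrix. More precisely, each block column of $P_{m+1}^\top AP_1^\top$ has at least $r-b^{m-1}>0$ zero blocks.*

**Proof.** For integer $m$, the condition $m\ge1+\lceil\log_b r\rceil$ is equivalent to $b^m\ge d$.

(a) Let $B$ be block-diagonal with all-ones blocks. The shuffle moves coordinate $j$ into group $j\bmod r$, and $B$ fills that group with ones. Thus $BPe_j=e_{bj}+\dots+e_{bj+b-1}$. Summing over $0\le j<n$ gives

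$$BP\,s_n=s_{bn}.\tag{1}$$

Therefore

$$(BP)^me_j=(BP)^m(s_{j+1}-s_j)=s_{b^m(j+1)}-s_{b^mj}.\tag{2}$$

This is a sum of $b^m\ge d$ consecutive unit vectors, so all its entries are positive. Hence $(BP)^m$ is dense, and so is the member $P_L(BP)^mP^\top P_R$ of the class.

(b) If a block column $X$ has $t$ nonzero blocks, then $P_iX$ has at most $bt$ nonzero rows, and hence at most $bt$ nonzero blocks. Multiplication by $B_i$ keeps zero blocks zero. Each block column of $B_1$ has at most one nonzero block, so each block column of $B_mP_m\cdots B_2P_2B_1$ has at most $b^{m-1}<r$. $\square$

For example, with $b=2$ and $r=3$, the first column evolves as

$$s_1\mapsto s_2\mapsto s_4\mapsto s_8=(2,2,1,1,1,1)^\top .$$

**Remark 1.** Zero blocks have to be understood up to the outer permutations, as in (b). For $b=r=2$ and $m=1$, the matrix $PBP^\top$ is a checkerboard and has no two adjacent zeros.

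**Remark 2.** The direction of the shuffle does not matter. Transposing the dense matrix $BPB\cdots PB$ proves (a) with $P^\top$ in place of $P$.

### 3.3 Comparison to earlier proofs

Our proof and the de Bruijn argument begin with the same description of one layer. The remaining steps differ as follows.

| Task | Argument by walks | Proof above |
|---|---|---|
| Describe the product | Build a digraph and identify entries with walk counts | No translation needed |
| Compose $m$ layers | Solve a recurrence involving $m$ choices | Multiply one subscript by $b^m$ |
| Cover all outputs | Choose a residue and expand it in base $b$ | Read off from (2) |

*Table 1. Steps in the proof of density for general $b$ and $r$.*

The argument by walks is itself short, and (2) agrees with its walk count. The simplification is that the intermediate objects disappear. Because $s_n$ records multiplicities, (1) remains exact after the indices wrap around. There is no need to check distinctness or to separate cases according to whether $r$ is a power of $b$.

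## 4. Orthogonal $\mathcal{GS}$-matrices

Theorem 1 allows arbitrary blocks, while fine-tuning uses orthogonal ones. Entries can then cancel, a possibility also noted by Franchino and Prawda [2026]. For example, take $b=2$, $r=3$, $m=3$, and let every block of $H$ be $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. All blocks are dense, yet

$$(HP)^3e_0=2^{-3/2}(2,0,1,1,1,1)^\top .$$

A standard genericity argument shows that such choices are exceptional.

**Theorem 2.** *In the setting of Theorem 1(a), let each of the $mr$ blocks be the Cayley transform $(I+K)(I-K)^{-1}$ of its own real skew-symmetric matrix $K$. Then the product is orthogonal, and it is dense for Lebesgue-almost every choice of these matrices.*

**Proof.** All factors are orthogonal, so the product is too. Each entry is an everywhere-defined rational function of the parameters. It therefore vanishes either identically or only on a null set. As there are finitely many entries, it suffices to exclude identical vanishing at a fixed position $(i,j)$.

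The all-ones block is the sum of the $b$ cyclic shift matrices. Expanding the positive matrix from Theorem 1(a) thus writes it as a sum of members of the class with permutation blocks. Each summand is a permutation matrix, and one of them has a $1$ at $(i,j)$. In that summand, negate one row of every block with determinant $-1$. All blocks now lie in $SO(b)$, and the $(i,j)$ entry is $\pm1$.

By continuity, it remains to check that Cayley transforms approximate every matrix in $SO(b)$. Such a matrix is orthogonally similar to a direct sum of plane rotations and possibly the scalar $1$. The Cayley transform respects direct sums and orthogonal similarity. It sends $0$ to $1$, and it sends $\tan(\theta/2)\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ to the rotation by $\theta$ for $|\theta|<\pi$. The rotation by $\pi$ is a limit of these. $\square$

## 5. Application: Rectangular Blocks of Varying Size

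The vectors $s_n$ do not depend on the block size, so identity (1) can be composed across different layers. This answers the density question for every shape allowed by Definition 1.

**Theorem 3.** *Fix compatible positive sizes $k_i,b_i^1,b_i^2$, and put $q=b_1^1b_2^1\cdots b_{m-1}^1$, with $q=1$ if $m=1$. Some class $\mathcal{GS}(P_{m+1},\dots,P_1)$ with these sizes contains a dense matrix if and only if $q\ge k_m$. In that case one may take $P_i=P_{(k_i,\,k_ib_i^2)}$ for $2\le i\le m$, with $P_1$ and $P_{m+1}$ arbitrary.*

**Proof.** The outer permutations do not affect density. Take all-ones blocks and put $M_i=B_iP_{(k_i,\,k_ib_i^2)}$ for $1\le i\le m$. Define $e_j$ and $s_n$ in each space using its own dimension as the period.

The vector $M_ie_j$ is the indicator of output group $j\bmod k_i$, which equals $s_{b_i^1(j+1)}-s_{b_i^1j}$. Summing gives $M_is_n=s_{b_i^1n}$. As in (2), every column of $M_m\cdots M_1$ is then a sum of $qb_m^1$ consecutive unit vectors in dimension $k_mb_m^1$. If $q\ge k_m$, all its entries are positive.

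Conversely, take any blocks and permutations. A block column with $t$ nonzero blocks of height $b_i^1$ has at most $b_i^1t$ nonzero rows. After multiplication by $B_{i+1}P_{i+1}$, it has at most $b_i^1t$ nonzero blocks. Hence each block column of $B_mP_m\cdots P_2B_1$ has at most $q$ nonzero blocks out of $k_m$. If $q<k_m$, one of its blocks is zero. $\square$

For square blocks of sizes $b_1,\dots,b_m$ dividing $d$, the criterion reads $b_1\cdots b_m\ge d$. In dimension $768$, for instance, block sizes $8,8,12$ allow a dense product, while sizes $8,8,8$ do not, whatever the permutations.
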